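\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Std}{\mathrm{StdLoss}}
\newcommand{\Adv}{\mathrm{AdvLoss}}
\newcommand{\Noisy}{\mathrm{NoisyLoss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cc}[1]{\mathsf{#1}}

\title{Adversarial Robustness Is at Odds With Simplicity,\\
Even on Efficiently Samplable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakkiran (2019) gave a task that has a simple accurate classifier, but on which every robust
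classifier is exponentially complex. Generating the data of that task is itself intractable, and
the known efficiently samplable variants rest on cryptographic assumptions. We show that
\emph{a separation on efficiently samplable data needs no assumption.}

For every $K\ge3$ and $\eta>0$, there is a polynomial-time samplable task with $K$ labels for which:
\begin{enumerate}
\item A linear classifier is perfectly accurate, and tolerates random $\ell_\infty$ noise.
\item No deterministic polynomial-time classifier maintains $\ell_\infty$ adversarial accuracy above
$1/K+\eta$.
\item A more complex classifier has adversarial accuracy at least $1/2-\eta$.
\end{enumerate}
The resulting loss ratio of $2-2/K$ persists when the optimal loss is an arbitrarily small constant.
Proving any larger ratio, or any constant gap for two labels, would separate $\cc P$ from
$\cc{PSPACE}$. For top-$k$ accuracy the gap widens to $99\%$ against $1\%$. With a smaller constant
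gap, an explicit task defeats time $2^{n^{\Omega(1)}}$. When both sampler and classifier are
polynomial-size circuits, such a separation exists \emph{if and only if}
$\cc{NEXP}\not\subseteq\cc{P/poly}$.
\end{abstract}

\section{Introduction}
Classifiers that are accurate, and that tolerate random noise, often fail under small adversarial
perturbations. Nakkiran \cite{nak} studied one explanation, his Hypothesis (C): robustness may
require a more complex classifier than accuracy does, however the classifier is learned. His main
theorem gives a task with a simple accurate classifier, on which nontrivial robustness is possible
but takes exponential time.

The label in that task is $g(z)$ for an average-case hard function $g$. So the process generating
the data must already solve the problem that defeats the classifier. Degwekar, Nakkiran and
Vaikuntanathan \cite{dnv} point out this limitation, and obtain an efficient sampler by assuming
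one-way functions. This leaves two questions.

\begin{center}
\emph{Q1. Can Hypothesis (C) be proved, with no assumption, for efficiently samplable data?}

\medskip
\emph{Q2. If so, how much robustness can simplicity be shown to cost?}
\end{center}

To make these precise, recall that for a distribution $\cD$ on labeled points of $\R^n$,
$$
\text{(adversarial loss):}\quad
\Pr_{(x,y)\sim\cD}\big[\exists\,\|\Delta\|_\infty\le\eps:\ f(x+\Delta)\neq y\big].
$$
Write $\OPT$ for its minimum over all functions $f$. We look for efficiently samplable tasks on
which a linear classifier has no standard error, while every efficient classifier has adversarial
loss well above $\OPT$.

{\bf Contributions.}
We answer Q1 positively as soon as there are three labels. Theorem~\ref{thm:c1} gives an explicit
polynomial-time sampler on which deterministic time $2^{n^{\Omega(1)}}$ is not enough to approach
$\OPT$. That is,
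\begin{center}
\emph{robust classification may be exponentially more complex than both\\
standard classification and generating the data.}
\end{center}

For Q2, Theorem~\ref{thm:c2} gives, for every $K\ge3$, rational $L\in(0,1/2]$ and $\eta>0$,
a samplable $K$-label task with
$$
\boxed{\OPT\le L+\eta,\qquad
\text{(adversarial loss in polynomial time)}\ \ge\ \Big(2-\frac2K\Big)L-\eta.}
$$
With ten labels, for example, the optimal loss can be about $10\%$ while efficient classifiers lose
about $18\%$. At $L=1/2$ they do essentially no better than a constant function. The theorem also
covers top-$k$ classification, where the best adversarial accuracy is about $k/(k+1)$ and efficient
classifiers reach only about $k/K$.

The factor $2-2/K$ is the exact limit of what can be proved without showing
$\cc P\ne\cc{PSPACE}$ (Theorem~\ref{thm:limit}). For circuits we identify the assumption that is
needed (Theorem~\ref{thm:equiv}):
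\begin{center}
\emph{Hypothesis (C) holds for some task sampled by small circuits\\
if and only if $\cc{NEXP}\not\subseteq\cc{P/poly}$.}
\end{center}
This assumption follows from one-way functions secure against circuits. It also follows from
$\cc P=\cc{NP}$ \cite{kl}, in which case the cryptographic constructions are all easy.

\begin{remark}
We give up three features of the theorem in \cite{nak}. Our tasks have at least three labels, their
optimal loss is positive, and our unconditional bounds do not cover general circuits.
By Theorems~\ref{thm:equiv} and~\ref{thm:limit}, restoring any one of these for a samplable task
would prove $\cc P\neq\cc{PSPACE}$ or $\cc{NEXP}\not\subseteq\cc{P/poly}$. In addition, our
classifiers are deterministic, the bound in Theorem~\ref{thm:c2} holds for infinitely many input
sizes, and our polynomials have very large degree.
\end{remark}

\subsection{Related Work}
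The closest works are \cite{nak,dnv}. Li et al.\ \cite{li} prove exponential size bounds for robust
ReLU networks on linearly separable data. Their labelings come from a counting argument, which
gives no efficient sampler. Bubeck et al.\ \cite{blpr} study tasks where an efficient robust
classifier exists but is hard to learn. Lange, Marcussen and Vasilyan \cite{lmv} give positive
results for Gaussian inputs. We know of no earlier unconditional separation against general
polynomial-time classifiers on a samplable task.

The optimal adversarial loss is the weight of a minimum vertex cover in the graph of conflicting
examples. This view is due to Bhagoji, Cullina and Mittal \cite{bcm} for two labels and to Dai et
al.\ \cite{dai} in general. Construction~1 adapts the graph of Feige et al.\ \cite{fglss}, and the
rounding factor $2-2/K$ is Hochbaum's \cite{hoch}. Fragile coordinates that reveal the label are
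used in \cite{blpr,nak}.

Vertex cover was recently shown to be NP-hard to approximate below factor two \cite{oai}; see
\cite{km} for hypergraphs. The gadget in Construction~2 uses tuples of questions, random weights, a
compatibility norm, and lists read from gradients. It is a reconstruction, from recollection, of
the method of \cite{oai}, and we claim no novelty for that method. NP-hardness alone does not
suffice here: our graph is exponentially large, must be realized in polynomial dimension, and is
accessible only through queries to a classifier. We therefore prove in full a version that decodes
with constantly many classifier queries.

\subsection{Overview of Our Constructions}
A sampler cannot perform an exponential-time computation, but it can run the verifier of a
probabilistically checkable proof for one. Each of our examples is a random guess about such a
proof. We place the examples in $\{-1,0,1\}^n$ so that the perturbation balls of contradictory
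guesses overlap. A classifier cannot be robust on both, so a very robust classifier must know which
guesses are right.

{\bf Construction 1.}
An example either guesses one bit of the proof (labels $0$ and $1$), or guesses all the bits read
by one test (label $2$). The proof certifies a short string chosen by diagonalization. A nearly
optimal classifier reveals most of this string, so it cannot be both short and fast.

{\bf Construction 2.}
An example consists of many questions from a two-prover game, random weights on all possible
answers, and a random label. It guesses which of several weighted scores of the correct answers is
largest. For $k=1$ about half of the guesses are right. Conversely, from any classifier that beats
a constant function we extract efficient strategies for the game.

\begin{remark}
Both lower bounds use only the points $p(\Theta,T,q_T)$ of Lemma~\ref{lem:embed}. So they hold even
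against an adversary that tries a constant number of perturbations of each example.
\end{remark}

\section{Formal Constructions}
This section gives the constructions and theorems. All proofs are in the Appendix.

\begin{definition}[Losses]
Let there be $K$ labels. A \emph{top-$k$ classifier} maps $\R^n$ to sets of $k$ labels. The case
$k=1$ is an ordinary classifier, and is the default. Define
\begin{align*}
\Std(f)&=\Pr_{(x,y)\sim\cD}[y\notin f(x)],\\
\Noisy_\eps(f)&=\Pr_{(x,y)\sim\cD,\ \Delta\sim[-\eps,\eps]^n}[y\notin f(x+\Delta)],\\
\Adv_\eps(f)&=\Pr_{(x,y)\sim\cD}[\exists\,\|\Delta\|_\infty\le\eps:\ y\notin f(x+\Delta)].
\end{align*}
Let $\OPT_\eps$ be the least adversarial loss of any top-$k$ classifier. A \emph{linear classifier}
outputs the index of the largest of $K$ linear functions.
\end{definition}

\begin{definition}[Samplable Tasks]
A \emph{task} is a sequence of distributions $\cD_m$ in dimension $n=n(m)$, where
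$m\le n\le\poly(m)$. It is \emph{samplable} if an algorithm running in time $\poly(m)$ computes an
integer $N$ and maps a uniform seed in $[N]$ to a sample from $\cD_m$, written in binary. It is
\emph{circuit-samplable} if the algorithm may also take polynomial advice.

A program or circuit computes a classifier by reading the coordinates rounded down to some number
$b\ge1$ of binary places. The number $b$ counts towards its time or size.
\end{definition}

Our inputs lie in $\{-1,0,1\}^n$ and our radius is any $\eps\in[1/2,1)$. Rescaling gives any other
radius.

Both constructions are specified combinatorially. Fix a constant $d$ and a finite set of
\emph{types}, each carrying a label. For each $T\subseteq[d]$, fix a symmetric relation on types,
called being \emph{linked on $T$}. An \emph{example} is a type $\theta$ together with a tuple of
\emph{addresses} $q\in(\{0,1\}^M)^d$. Two examples \emph{conflict} if their labels differ and their
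types are linked on some $T$ on which their addresses agree.

\begin{lemma}[Embedding]\label{lem:embed}
There is a map $(\theta,q)\mapsto x(\theta,q)\in\{-1,0,1\}^n$, with $M\le n\le\poly(M)$ and
computable in time $\poly(M)$, with the following properties.
\begin{enumerate}
\item One linear classifier labels every $x(\theta,q)$ correctly, and errs with probability
$\exp(-\Omega(n))$ under uniform noise of radius less than $1$.
\item If a set of examples has no $k+1$ pairwise conflicting members, then some top-$k$ classifier
is correct for each of them at all points at distance less than $1$.
\item Let $\Theta$ be a set of types in which any two with different labels are linked on $T$.
From $q_T$ one can compute in polynomial time a point $p(\Theta,T,q_T)\in\{0,\pm\frac12\}^n$ within
distance $1/2$ of $x(\theta,q')$, for all $\theta\in\Theta$ and all $q'$ with $q'_T=q_T$.
\end{enumerate}
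\end{lemma}

We always include one \emph{free} type for each label, linked to nothing. For rational
$\lambda\in(0,1]$, the \emph{$\lambda$-dilution} of a distribution on examples draws from it with
probability $\lambda$, and otherwise outputs a free example with a uniform label and all-zero
addresses.

A \emph{game} consists of a distribution on pairs of questions, a finite answer set $\Sigma$, and a
predicate of the two questions and two answers. Its \emph{value} is the best acceptance probability
of two provers who share randomness but cannot communicate. We use the PCP theorem for $\cc{NEXP}$,
followed by parallel repetition.

\begin{fact}[\cite{bfl,almss,bghsv,raz}]\label{fact:pcp}
For every $\Lambda\in\cc{NEXP}$ and $s>0$ there are games $G_z$, over a fixed finite $\Sigma$, of
value $1$ for $z\in\Lambda$ and at most $s$ otherwise. Given $z$, the questions can be sampled and
the predicate evaluated in polynomial time.
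\end{fact}

For a Boolean function $g\in\cc{EXP}$, apply this to $\{(z,b):g(z)=b\}$ and define a game $\Gamma_z$.
Draw question pairs for $G_{z,0}$ and $G_{z,1}$ independently. Each prover receives $z$ and its two
questions, and returns a bit and an answer. Accept if both return the same bit $b$ and $G_{z,b}$
accepts their answers. Then
\begin{equation}\label{eq:game}
\text{$\Gamma_z$ has value $1$, and any strategy is accepted with $b\ne g(z)$ with probability at
most $s$.}
\end{equation}

\subsection{Construction 1}
Fix an efficient universal machine. Let $\omega_m\in\{0,1\}^m$ be the first string at Hamming
distance more than $m/4$ from every $m$-bit string printed within $2^m$ steps by a program of length
at most $m/10$. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points, so $\omega_m$ exists
for large $m$. It can be computed in time $2^{O(m)}$. Take $g(1^m,i)=\omega_m[i]$ and $s=1/2$ in
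\eqref{eq:game}.

A \emph{proof} is a table of bits with addresses of length $\poly(m)$. It holds a string
$\omega'\in\{0,1\}^m$ and each prover's reply to each question. The \emph{test} draws $i\in[m]$
uniformly, plays $\Gamma_{(1^m,i)}$, and accepts if that game accepts with $b=\omega'[i]$.
It reads a constant number $d$ of bits.

\begin{definition}[Construction 1]
Draw the coins of the test, and let $q=(q_1,\dots,q_d)$ be the addresses it reads. Put
$\mu=1/(2d+1)$.
\begin{itemize}
\item With probability $1-\mu$, draw $j\in[d]$ and $b\in\{0,1\}$ uniformly. Output the \emph{bit
example} with type $b$, label $b$ and addresses $(q_j,\dots,q_j)$.
\item With probability $\mu$, draw $a\in\{0,1\}^d$ uniformly. If the test accepts the bits $a$,
output the \emph{test example} with type $a$, label $2$ and addresses $q$. Otherwise output a free
example.
\end{itemize}
Types $0$ and $1$ are linked on $[d]$. Types $b$ and $a$ are linked on $\{j\}$ if $a_j\neq b$.
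Take the $\lambda$-dilution and apply Lemma~\ref{lem:embed}.
\end{definition}

\begin{theorem}\label{thm:c1}
There are constants $c,\gamma>0$ such that the samplable three-label task of Construction~1 has the
following properties, for all $\eps\in[1/2,1)$ and all large $m$.
\begin{enumerate}
\item A linear classifier has $\Std=0$ and $\Noisy_\eps\le\exp(-\Omega(n))$.
\item Every classifier computed by a deterministic program of length at most $n^c$ in time at most
$2^{n^c}$ has $\Adv_\eps\ge\OPT_\eps+\gamma\lambda$. The program may depend on $m$.
\item $\OPT_\eps\le\lambda$.
\end{enumerate}
\end{theorem}

\subsection{Construction 2}
Fix $k\ge1$, $K\ge k+2$ and $\eta\in(0,1)$. Let $C$ be a sufficiently large integer depending on $k$
and $\eta$, and set
$$
r=k+1,\quad v=\frac{\eta}{8r\binom Kr},\quad
H=\Big\lceil\frac{16Cr}{v^2}\Big\rceil,\quad h=\Big\lceil\frac{32C}{v}\Big\rceil,\quad
t=Hh,\quad d=Ct^2,\quad s_0=\frac{v}{16C(h+1)^4}.
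$$
None of these constants depends on a game or its answer set.

Let $G$ be a game with answer set $\Sigma$. For each pair $j<j'$ in $[d]$, draw an independent
question pair. Give the first question to position $j$ and the second to position $j'$. Let $q_j$
list the $d-1$ questions given to $j$, and let $A=\Sigma^{d-1}$ be the set of tuples of answers to
them. Call $(j,a)$ and $(j',a')$ \emph{compatible} if their answers for the pair $\{j,j'\}$ are
accepted. Let $R(q)$ be the constant-size table of these relations. Its restriction to the
positions in a set $T$ depends only on $q_T$.

For any such table $R$, a \emph{clique} is a set of pairwise compatible elements of $[d]\times A$ at
distinct positions. For $w\in\R^{[d]\times A\times\Z_r}$, define the seminorm
$$
\|w\|_{R,T}=\max_{\text{cliques }Q\subseteq T\times A}\ \sum_{(j,a)\in Q}\max_{i\in\Z_r}|w(j,a,i)|.
$$
It is monotone in $T$ and in the absolute values of the entries. It is invariant under the shift
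$(\sigma w)(j,a,i)=w(j,a,i+1)$. Let $W=\{0,\frac1d,\dots,\frac{d-1}d\}^{[d]\times A\times\Z_r}$, and
call $T$ \emph{large} if $|T|\ge d-t$.

\begin{definition}[Construction 2]
Draw $q$ as above, and independently draw a uniform $w\in W$ and a uniform label $y\in[K]$. Output
the example with type $(R(q),w,y)$, label $y$ and addresses $q$. Types $(R,w,y)$ and $(R',w',y')$ are
linked on $T$ if $T$ is large, $R$ and $R'$ agree on $T$, and
$$
\|\sigma^ew-w'\|_{R,T}\le2t\quad\text{for some nonzero }e\in\Z_r.
$$
Take the $\lambda$-dilution and apply Lemma~\ref{lem:embed}. Call the result $\cD(G)$.
\end{definition}

\begin{lemma}[Completeness]\label{lem:comp}
If $G$ has value $1$, then $\cD(G)$ has top-$k$ loss $\OPT_\eps\le\lambda/(k+1)+\eta$ for all
$\eps<1$.
\end{lemma}

\begin{lemma}[Decoding]\label{lem:dec}
There is a finite list of two-prover strategies, called \emph{decoders}, depending only on
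$k,K,\eta,\Sigma$. Each uses shared randomness and runs in polynomial time, with constantly many
calls to a classifier $f$ and to the sampler and predicate of $G$. If a top-$k$ classifier $f$ has
$\Adv_{1/2}(f)<\lambda(1-k/K)-\eta$ on $\cD(G)$, then some decoder wins $G$ with probability at
least $s_0$.
\end{lemma}

\begin{theorem}[Main]\label{thm:c2}
For all $k\ge1$, $K\ge k+2$, rational $\lambda\in(0,1]$ and $\eta\in(0,1)$, there is a samplable
$K$-label task with the following properties for all $\eps\in[1/2,1)$.
\begin{enumerate}
\item An ordinary linear classifier has $\Std=0$ and $\Noisy_\eps\le\exp(-\Omega(n))$.
\item Every deterministic polynomial-time top-$k$ classifier has
$\Adv_\eps\ge\lambda(1-k/K)-\eta$ for infinitely many $m$.
\item For every $m$, some top-$k$ classifier has $\Adv_\eps\le\lambda/(k+1)+\eta$.
\end{enumerate}
If $\cc{EXP}\not\subseteq\cc{P/poly}$, the task can be chosen so that property (2) holds for all
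polynomial-size circuit families.
\end{theorem}

The bound in the Introduction is the case $k=1$, $\lambda=2L$. The task is an instance of
Construction~2 unless $\cc{EXP}=\cc{BPP}$. In that case a variant of Nakkiran's own task becomes
samplable, and we use it instead.

\subsection{Tightness}
\begin{theorem}[The Exact Assumption for Circuits]\label{thm:equiv}
For each $k\ge1$ and $K\ge k+2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cc{NEXP}\not\subseteq\cc{P/poly}$.
\item[(b)] For all $\lambda$ and $\eta$, some circuit-samplable task has the properties in
Theorem~\ref{thm:c2}, with property (2) holding for all polynomial-size circuit families.
\item[(c)] For some circuit-samplable $K$-label task, dyadic $\eps$ and $\gamma>0$, every
polynomial-size family of top-$k$ classifiers has $\Adv_\eps\ge\OPT_\eps+\gamma$ for infinitely
many $m$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The Limit of Unconditional Gaps]\label{thm:limit}
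Suppose $\cc P=\cc{PSPACE}$. For every samplable task with $K\ge2$ labels, dyadic $\eps$ and
$\eta>0$, some deterministic polynomial-time classifier satisfies, for all $m$,
$$\Adv_\eps\le(1+\eta)(2-2/K)\,\OPT_\eps.$$
For top-$k$ classifiers the same holds with $k+1$ in place of $2-2/K$.
\end{theorem}

Thus Theorem~\ref{thm:c2} meets this limit for every $K\geq3$ when $k=1$, and as $K\to\infty$ for
every $k$.

\appendix
\section{Proofs}
Besides Fact~\ref{fact:pcp}, we use the following published results.

\begin{fact}[\cite{tv,stv}]\label{fact:avg}
Let $\gamma>0$. If $\cc{EXP}\neq\cc{BPP}$, there is a Boolean $g\in\cc{EXP}$ that no probabilistic
polynomial-time algorithm computes with probability at least $1/2+\gamma$, over a uniform input and
its coins, at all large input lengths. If $\cc{EXP}\not\subseteq\cc{P/poly}$, the same holds for
polynomial-size circuits.
\end{fact}

\begin{fact}[\cite{ikw,wil}]\label{fact:ikw}
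$\cc{NEXP}\subseteq\cc{P/poly}$ if and only if $\cc{NEXP}=\cc{MA}$. In that case, for every
exponential-time verifier, every input with an accepted witness has an accepted witness that is the
truth table of a polynomial-size circuit.
\end{fact}

\begin{fact}[\cite{ln}]\label{fact:lp}
For fixed $\eta>0$, a feasible $(1+\eta)$-approximate solution of a covering linear program can be
computed in $\cc{NC}$, and hence in polylogarithmic space.
\end{fact}

\begin{fact}[see \cite{bgh}]\label{fact:cov}
For Lipschitz functions $\Phi,\phi$ and independent standard Gaussian vectors $\xi,\xi'$,
$$
\Cov(\Phi(\xi),\phi(\xi))=\E\langle\nabla\Phi(\xi),\Psi(\xi)\rangle,\qquad
\Psi(\xi)=\int_0^1\E_{\xi'}\nabla\phi\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)\,d\rho.
$$
\end{fact}

Adversarial loss is nondecreasing in $\eps$, so we prove all lower bounds at $\eps=1/2$. Given a
classifier, an example \emph{survives} if the classifier is correct on its whole ball of radius
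$1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Create a coordinate for each tuple $(\theta,\theta',U,(\iota_j,b_j)_{j\in U})$ of the following
kind: $U\subseteq[d]$, $\iota_j\in[M]$, $b_j\in\{0,1\}$, and the types $\theta,\theta'$ have different
labels and are linked on no subset of $[d]\setminus U$. There are $O(M^d)$ such tuples. In this
coordinate, an example with addresses $q$ has value
$$
\begin{cases}
+1&\text{if its type is $\theta$ and $q_j[\iota_j]=b_j$ for all $j\in U$,}\\
-1&\text{if its type is $\theta'$ and $q_j[\iota_j]\neq b_j$ for all $j\in U$,}\\
0&\text{otherwise.}
\end{cases}
$$
Let $n_0$ be the larger of $M$ and the number of these coordinates. Append $K$ blocks of length
$n_0$. An example with label $y$ is $1$ on block $y$ and $0$ on the other blocks.

For property (1), output the block with the largest sum. By Hoeffding's inequality, noise changes
the answer with probability at most $K\exp(-n_0/4)$.

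For property (2), take examples $(\theta,q)$ and $(\theta',q')$ that have different labels and do not
conflict. Let $U=\{j:q_j\ne q'_j\}$. For $j\in U$ choose a bit $\iota_j$ where the addresses differ,
and put $b_j=q_j[\iota_j]$. This defines a coordinate in which the two examples are $+1$ and $-1$.
So examples with different labels at distance less than $1$ from a common point must conflict.
At any point, the members of our set at distance less than $1$ therefore carry at most $k$ labels.
Output a set containing these labels.

For property (3), put $1/2$ in all appended blocks. In the coordinate above, put
$$
\begin{cases}
+1/2&\text{if $\theta\in\Theta$ and $q_j[\iota_j]=b_j$ for all $j\in U\cap T$,}\\
-1/2&\text{if $\theta'\in\Theta$ and $q_j[\iota_j]\neq b_j$ for all $j\in U\cap T$,}\\
0&\text{otherwise.}
\end{cases}
$$
If the first two conditions both held, then $U\cap T=\emptyset$ and $\theta,\theta'$ would be linked
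on $T$, which the definition of the coordinate forbids. So the point is well defined. Consider an
example with type in $\Theta$ and addresses extending $q_T$. Where it has value $\pm1$, our point has
value $\pm1/2$ with the same sign. Where it has value $0$, our point has absolute value at most
$1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c1}]
Properties (1) and (3) follow from Lemma~\ref{lem:embed}, since free examples conflict with nothing.

For property (2), let $\nu$ be the total probability of free examples. By \eqref{eq:game}, some proof
passes the test with probability $1$. The bit and test examples that agree with this proof, together
with the free examples, contain no conflict. Hence
\begin{equation}\label{eq:opt1}
1-\OPT_\eps\ge\nu+\lambda\Big(\frac{1-\mu}2+\mu2^{-d}\Big).
\end{equation}

Now let $f$ be any classifier. For an address $\alpha$, Lemma~\ref{lem:embed}(3) gives a point
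$p_\alpha$ within $1/2$ of both bit examples at $\alpha$. Define a proof $\pi$ by $\pi(\alpha)=0$ if
$f(p_\alpha)=0$, and $\pi(\alpha)=1$ otherwise. The bit example at $\alpha$ of type $1-\pi(\alpha)$
does not survive. Call $\alpha$ \emph{lost} if the other does not survive either. Let $\delta$ be the
probability that a uniformly chosen query of a random test is lost.

Suppose none of $q_1,\dots,q_d$ is lost. A test example with $a_j\ne\pi(q_j)$ shares a point with the
surviving bit example at $q_j$, by Lemma~\ref{lem:embed}(3). So only the test example that agrees with
$\pi$ can survive. Writing $\mathrm{acc}(\pi)$ for the probability that $\pi$ passes the test,
\begin{align}
1-\Adv_{1/2}(f)
&\le\nu+\lambda\Big(\frac{(1-\mu)(1-\delta)}2+\mu d\delta+\mu2^{-d}\mathrm{acc}(\pi)\Big)\nonumber\\
&=\nu+\lambda\Big(\frac{1-\mu}2+\mu2^{-d}\mathrm{acc}(\pi)\Big),\label{eq:eff1}
\end{align}
where we used $(1-\mu)/2=\mu d$.

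Choose $c$ so that $n^c\le\sqrt m$ for large $m$, and let $f$ be as in property (2). The string
$\omega'$ in $\pi$ is obtained from $m$ evaluations of $f$. It is thus printed by a program of length
$O(\sqrt m)$ in time $2^{O(\sqrt m)}$. For large $m$ it must differ from $\omega_m$ in more than $m/4$
places. By \eqref{eq:game}, $\mathrm{acc}(\pi)\le7/8$. Comparing \eqref{eq:opt1} and \eqref{eq:eff1}
proves the claim with $\gamma=\mu2^{-d}/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Fix a perfect deterministic strategy. It assigns to position $j$ a tuple $a_j^*\in A$ that depends only
on $j$ and $q_j$, and the pairs $(j,a_j^*)$ form a clique for every $q$ in the support. Define the
\emph{score} of a non-free example $u$ by
$$
\mathrm{sc}(u)_i=\sum_{j=1}^d w(j,a_j^*,i),\qquad i\in\Z_r.
$$
Call $u$ \emph{good} if some index $i(u)\ne0$ has a score exceeding every other score by more than
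$6t$.

Given $q$, the difference of two scores is a sum of $d$ i.i.d.\ variables in $[-1,1]$ with mean $0$ and
variance at least $1/8$. By the Berry--Esseen theorem, it lies in $[-6t,6t]$ with probability
$O(t/\sqrt d)=O(C^{-1/2})$. Choose $C$ so that the union over all pairs has probability at most $\eta$.
By symmetry among the $r$ indices, $u$ is good with probability at least $1-1/r-\eta$.

Suppose two good examples $u,u'$ conflict, through a set $T$ and a shift $e\ne0$. They have the same
$a_j^*$ for $j\in T$. These positions contribute at most $2t$ in absolute value to each entry of
$\sigma^e\mathrm{sc}(u)-\mathrm{sc}(u')$, and the other positions contribute at most $t$. So the two
vectors have the same largest index, which gives $i(u)\ne i(u')$. As $i(u)$ takes only $k$ values, no
$k+1$ good examples conflict pairwise. Apply Lemma~\ref{lem:embed}(2) to the good and free examples.
\end{proof}

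\begin{proof}[Proof of Lemma~\ref{lem:dec}]
A non-free example survives with probability more than $k/K+\eta$. So with probability at least $\eta$
over $(q,w)$, it survives under at least $r$ labels. Fix distinct labels $(y_i)_{i\in\Z_r}$ such that
with probability at least $\eta/\binom Kr=8rv$ it survives under all of them. Call such a pair $(q,w)$
\emph{rich}. Abbreviate $\|\cdot\|_{R(q),T}$ to $\|\cdot\|_T$, and write $\|\cdot\|=\|\cdot\|_{[d]}$.

\medskip\noindent\emph{Step 1: Lipschitz functions from classifier queries.}
For large $T$ and $w'\in W$, let $\Theta$ consist of all types $(R,w,y_i)$ such that $R$ agrees with
$R(q)$ on $T$ and $\|\sigma^iw-w'\|_T\le t$. By the triangle inequality, two of these with different
labels are linked on $T$. Since $f$ outputs only $k<r$ labels, we can define
$$
\chi_T(w')=\text{the least $i$ with }y_i\notin f\big(p(\Theta,T,q_T)\big).
$$
This depends on $q$ only through $q_T$. By Lemma~\ref{lem:embed}(3),
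\begin{equation}\label{eq:rich}
(q,w)\text{ rich and }\chi_T(w')=i\quad\Longrightarrow\quad\|\sigma^iw-w'\|_T>t.
\end{equation}

Let $\xi=(\xi_1,\dots,\xi_d)$ be a standard Gaussian vector in $\R^{[d]\times A\times\Z_r}$,
independent of $q$. Let $\mathcal N(\xi)$ apply the standard normal distribution function to each entry.
Then $w=\lfloor d\,\mathcal N(\xi)\rfloor/d$ is uniform on $W$, and $\|w-\mathcal N(\xi)\|\le1$.
For large $T$ define
$$
F_T^i(q,\xi)=\min\Big(\{1\}\cup\Big\{\tfrac1t\|\mathcal N(\xi)-w'\|_{T'}\ :\
T'\subseteq T\text{ large},\ w'\in W,\ \chi_{T'}(w')=i\Big\}\Big).
$$
Directly from the definition:
\begin{enumerate}
\item[(i)] $F_T^i$ takes values in $[0,1]$ and depends only on $(q_T,\xi_T)$.
\item[(ii)] $F_T^i$ is $(1/t)$-Lipschitz in $\xi$ with respect to $\|\cdot\|$. Replacing one block
$\xi_j$ changes it by at most $1/t$.
\item[(iii)] $F_T^i\le F_{T'}^i$ for large $T'\subseteq T$.
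\end{enumerate}

\medskip\noindent\emph{Step 2: These functions have variance.}
Let $(q,w)$ be rich and put $i=\chi_T(w)$. Then $F_T^i(q,\xi)\le1/t$, while \eqref{eq:rich} gives
$F_T^i(q,\sigma^i\xi)\ge1-1/t$. Since $t\ge7$, the squared difference is at least $1/2$. Also
$\sigma^i\xi$ has the same law as $\xi$. Therefore, for every large $T$,
\begin{equation}\label{eq:var}
\sum_i\E_q\Var_\xi F_T^i\ \ge\ \frac14\sum_i\E\big(F_T^i(q,\sigma^i\xi)-F_T^i(q,\xi)\big)^2\ \ge\ rv.
\end{equation}

\medskip\noindent\emph{Step 3: A size at which deleting $h$ positions changes little.}
Consider $\sum_i\E F_T^i$ for a uniform $T$ of size $\ell$. It lies in $[0,r]$, and by (iii) it does not
decrease as $\ell$ runs through $d,d-h,\dots,d-Hh$. So one of these $H$ steps, say from $\ell$ to
$\ell-h$, increases it by at most $r/H$.

From now on $T$ is uniform of size $\ell$. By \eqref{eq:var} we can fix $i$ so that $F_T:=F_T^i$
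satisfies the first inequality below. The second holds for a uniform $h$-subset $S\subseteq T$, because
$Z:=F_{T\setminus S}-F_T$ lies in $[0,1]$:
\begin{equation}\label{eq:level}
\E_{T,q}\Var_\xi F_T\ge v,\qquad \E Z^2\le\E Z\le\frac rH\le\frac{v^2}{16C}.
\end{equation}

\medskip\noindent\emph{Step 4: The effect of one block survives the deletion.}
For fixed sets $T,S,B$, an index $j\notin B$ and a function $F$ of $(q,\xi)$, write
$$
\partial_{B,j}F=\E[F\mid q,\xi_B,\xi_j]-\E[F\mid q,\xi_B].
$$
Let $I_b=\E(\partial_{B,j}F_T)^2$, where $B$ is a uniform $b$-subset of $T$ and $j$ is uniform in
$T\setminus B$. Revealing the blocks of $\xi_T$ in random order and using \eqref{eq:level} gives
$\sum_{b=0}^{\ell-1}I_b\ge v$. By (ii), each $I_b\le1/t^2$. The terms with $\ell-b<vt^2/2$ thus total at
most $v/2$, and we can fix $b$ with
$$
\ell-b\ge vt^2/2\qquad\text{and}\qquad I_b\ge v/(2d).
$$

Our constants satisfy $h+1\le vt^2/4$. Choose a uniform $(h+1)$-set $J\subseteq T\setminus B$ and a
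uniform $j\in J$, and put $S=J\setminus\{j\}$. Both $(T,B,j)$ and $(T,S)$ have the laws used above.
Given $(T,B,S)$, the index $j$ is uniform among at least $vt^2/4$ positions. Given also $(q,\xi_B)$, the
functions $\partial_{B,j}Z$ are the projections of $Z$ onto the mean-zero functions of $\xi_j$. These
subspaces are orthogonal for different $j$, so Bessel's inequality gives
$$
\E(\partial_{B,j}Z)^2\le\frac4{vt^2}\,\E Z^2\le\frac v{4d}.
$$
Using $x(x+x')\ge(x^2-x'^2)/2$, we obtain
\begin{equation}\label{eq:corr}
\E\big[\partial_{B,j}F_T\cdot\partial_{B,j}F_{T\setminus S}\big]
\ge\frac12\Big(\frac v{2d}-\frac v{4d}\Big)=\frac v{8d}.
\end{equation}

\medskip\noindent\emph{Step 5: Short lists that are often compatible.}
Condition on $T,B,J,q,\xi_B$. For $j\in J$ put $T_j=(T\setminus J)\cup\{j\}$, and define
$$
\Phi(\xi_J)=\E[F_T\mid q,\xi_B,\xi_J],\qquad \phi_j(\xi_j)=\E[F_{T_j}\mid q,\xi_B,\xi_j].
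$$
The conditional expectation of the product in \eqref{eq:corr}, for a given $j$, is
$\Cov(\Phi,\phi_j)$. Let $\Psi_j(\xi_j)$ be the vector that Fact~\ref{fact:cov} associates with $\phi_j$.
Let $\Psi$ have blocks $\Psi_j$ on $J$ and zero elsewhere. By (ii),
$\langle\nabla\Phi,\Psi\rangle\le\|\Psi\|/t$ almost everywhere. Averaging over the conditioning,
\begin{equation}\label{eq:psi}
\frac{(h+1)v}{8d}\le\E\sum_{j\in J}\Cov(\Phi,\phi_j)=\E\langle\nabla\Phi,\Psi\rangle
\le\frac1t\,\E\|\Psi\|.
\end{equation}

On a single block our seminorm is the $\ell_\infty$ norm. So (ii) gives $\|\nabla\phi_j\|_1\le1/t$ almost
everywhere, and hence $\|\Psi_j\|_1\le1/t$. The list
$$
L_j=\Big\{a\in A:\ \max_{i'\in\Z_r}|\Psi_j(a,i')|>\frac1{t(h+1)}\Big\}
$$
therefore has at most $h+1$ elements. Let $\mathcal E$ be the event that two lists at different positions
contain a compatible pair. Outside $\mathcal E$, a clique has at most one listed element, which
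contributes at most $1/t$. Its unlisted elements contribute at most $1/t$ in total. So $\|\Psi\|\le2/t$
outside $\mathcal E$, and $\|\Psi\|\le(h+1)/t$ always. With $d=Ct^2$, inequality \eqref{eq:psi} gives
$$
\Pr[\mathcal E]\ge\frac v{8C}-\frac2{h+1}\ge\frac v{16C}.
$$

\medskip\noindent\emph{Step 6: The decoder.}
The variables $T,B,J,\xi$ are independent of $q$. Fix them so that the last bound holds over $q$ alone,
and order each list lexicographically. By a union bound, there are $j<j'$ in $J$ and two ranks such that
the elements of $L_j$ and $L_{j'}$ with these ranks exist and are compatible with probability at least
$v/(16C(h+1)^4)=s_0$.

The provers place their actual questions at the pair $\{j,j'\}$, and draw all other question pairs from
shared randomness. The resulting $q$ has the correct law. Since $j'\notin T_j$, the first prover knows
$q_{T_j}$, which determines $L_j$ by (i). Likewise the second prover knows $L_{j'}$. Each takes the list
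element of the chosen rank, if there is one, and returns its answer for the pair $\{j,j'\}$. They win with
probability at least $s_0$.

Finally, the function $F_{T_j}(q,\cdot)$ is determined by $R(q)$ restricted to $T_j$ and by the values
$\chi_{T'}(w')$ for large $T'\subseteq T_j$ and $w'\in W$. These data have constant size, and are found
with constantly many calls to $f$ and the predicate. With $\xi$ fixed, the prover's answer is a lookup
table applied to them, and the same holds for the second prover. The strategy is thus specified by
$(y_i)$, $T$, $J$, $j$, $j'$ and two constant-size tables. Take the decoders to be all strategies of this
form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c2}]
In both cases below, property (1) follows from Lemma~\ref{lem:embed}.

\medskip\noindent\emph{Case 1: $\cc{EXP}\ne\cc{BPP}$.}
Take $g$ from Fact~\ref{fact:avg} with $\gamma=s_0/10$, and take $s=s_0/4$ in \eqref{eq:game}. This order
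of choices is possible because $s_0$ does not depend on the answer set. Let $G_m$ be the game that draws
$z\in\{0,1\}^m$ uniformly and plays $\Gamma_z$. The task $\cD(G_m)$ is samplable. Since $G_m$ has value
$1$, Lemma~\ref{lem:comp} gives property (3).

Suppose a polynomial-time classifier violates property (2). By Lemma~\ref{lem:dec}, for every large $m$
some decoder wins $G_m$ with probability at least $s_0$. We compute $g$ as follows. First estimate each
decoder's winning probability to within $s_0/8$ by simulation, and select the best. Except with
probability $2^{-m}$, the selected decoder wins with probability at least $3s_0/4$. Then, on input $z$,
use it to play $\Gamma_z$ once. Output the provers' bit $b$ if they are accepted, and a random bit
otherwise.

By \eqref{eq:game}, acceptance with the wrong bit has probability at most $s_0/4$. So on a uniform $z$ we
succeed with probability at least
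$$
\frac12+\frac12\Big(\frac{3s_0}4-2\cdot\frac{s_0}4\Big)-2^{-m}=\frac12+\frac{s_0}8-2^{-m}.
$$
This contradicts the choice of $g$. If $\cc{EXP}\not\subseteq\cc{P/poly}$, take $g$ hard for circuits.
The same argument then applies to a circuit classifier, after fixing the coins.

\medskip\noindent\emph{Case 2: $\cc{EXP}=\cc{BPP}$.}
Use a single address $z\in\{0,1\}^m$ and types $(c,y)\in\Z_K^2$ with label $y$. Link two types on $\{1\}$
if they have the same $c$. Lemma~\ref{lem:embed}(3) gives a point $p_{z,c}$ within $1/2$ of all $K$
examples with given $z$ and $c$.

Efficiently enumerate programs $f_1,f_2,\dots$ so that each appears infinitely often. Run $f_m$ for $2^m$
steps on each $p_{z,c}$, replacing a missing or invalid output by a fixed $k$-set. Let $g(z)$ be the least
$e\in\Z_K$ that minimizes $|\{c:c+e\in f_m(p_{z,c})\}|$. The average of this count over $e$ is $k$, so the
minimum is at most $k$. The function $g$ is computable in exponential time. By the case assumption, a
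randomized polynomial-time algorithm outputs $\tilde g=g(z)$ with probability at least $1-\eta$.

The sampler draws $z$ and $c$ uniformly and outputs type $(c,c+\tilde g)$ with address $z$. We then take
the $\lambda$-dilution. Examples with $\tilde g=g(z)$ never conflict, so $\OPT_\eps\le\eta$. Any
polynomial-time classifier equals $f_m$, and halts in time, for infinitely many $m$. At these $m$ its loss
is at least $\lambda(1-k/K)-\eta$.
\end{proof}

In the last two proofs, choose $b=\poly(m)$ so that $\eps$ and all sample coordinates are multiples of
$2^{-b}$. Rounding down to this grid maps each sample's $\eps$-ball into itself. It therefore suffices to
define classifiers on the grid, and doing so does not change $\OPT_\eps$. Only $2^{\poly(m)}$ grid points
are relevant.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(a)$\Rightarrow$(b). By Fact~\ref{fact:ikw}, there is $\Lambda\in\cc{NEXP}\setminus\cc{MA}$. Take its games
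$G_z$ with $s=s_0/4$. Let $\mathrm{size}(z)$ be the least size, possibly infinite, of a circuit with
$\Adv_{1/2}<\lambda(1-k/K)-\eta$ on $\cD(G_z)$. Let $z_m$ maximize this size over
$\Lambda\cap\{0,1\}^m$, and let $\cD_m=\cD(G_{z_m})$. If there is no such string, use a game that always
accepts. This task is circuit-samplable, and has properties (1) and (3) by Lemmas~\ref{lem:embed}
and~\ref{lem:comp}.

If property (2) failed, then $\mathrm{size}(z)\le\poly(|z|)$ for all long $z\in\Lambda$. Merlin could
send such a circuit and name a decoder, and Arthur could estimate its winning probability in $G_z$.
For $z\in\Lambda$ Merlin can achieve $s_0$, by Lemma~\ref{lem:dec}. For $z\notin\Lambda$ no message
achieves more than $s_0/4$. So $\Lambda\in\cc{MA}$, a contradiction.

(b)$\Rightarrow$(c). Take $\lambda=1$, $\eps=1/2$ and $\eta$ small. Since $K\ge k+2$, we have
$1-k/K>1/(k+1)$.

(c)$\Rightarrow$(a). Consider the verifier whose input is a sampler circuit, its number of seeds, a radius
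and a rational $\tau$. Its witness is the table of a classifier on the grid, and it checks in exponential
time that the adversarial loss is at most $\tau$. If $\cc{NEXP}\subseteq\cc{P/poly}$, then
Fact~\ref{fact:ikw} with $\tau=\OPT_\eps$ gives an optimal classifier of polynomial size. This
contradicts (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Form a hypergraph on the $N$ seeds. A set of $k+1$ seeds is an edge if their labels are distinct and their
$\eps$-balls have a common point. Edges can be recognized in polynomial time, one coordinate at a time.

The seeds on which a classifier incurs adversarial loss form a vertex cover. Conversely, given a cover,
output at each point the labels of the seeds outside the cover whose balls contain that point. There are at
most $k$ such labels, and we pad to $k$. This classifier incurs loss only on the cover. So the minimum
cover has size $N\cdot\OPT_\eps$.

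By Fact~\ref{fact:lp}, in space $\poly(m)$ we can compute any entry of a fractional cover
$\beta\in[0,1]^N$ with $\sum_u\beta_u\le(1+\eta)N\cdot\OPT_\eps$. The set $\{u:\beta_u\ge1/(k+1)\}$ is a
cover of size at most $(k+1)\sum_u\beta_u$.

For $k=1$ we round more carefully. Draw a uniform label $y_0$ and a uniform $\tau\in(0,1/2]$. Take each
seed of label $y_0$ with $\beta_u\ge1-\tau$, and each other seed with $\beta_u\ge\tau$. At most one
endpoint of an edge has label $y_0$, so its two thresholds sum to at most $1$ and the edge is covered.
A seed is taken with probability
$$
\Big(1-\frac1K\Big)\min(1,2\beta_u)+\frac1K\max(0,2\beta_u-1)\ \le\ \Big(2-\frac2K\Big)\beta_u.
$$
There are $O(KN)$ distinct outcomes, and the smallest can be found in polynomial space.

In both cases membership in the cover, and hence the classifier, is computable in polynomial space from
$1^m$ and the input. If $\cc P=\cc{PSPACE}$, it is computable in polynomial time.
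\end{proof}

\end{document}
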